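\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\one}{\bm{1}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ee}{\mathrm{e}}
\begin{document}
\title{Nearly Tight Bounds on the Number of Fisher Solves for Linear Arrow--Debreu Market Equilibrium Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fisher Solves for Linear Arrow--Debreu Markets}
\institute{}
\maketitle

\begin{abstract}
An Arrow--Debreu equilibrium can be sought by solving a sequence of Fisher markets with changing budgets, as in the recent PDHCG framework. We determine, up to logarithmic factors, how many solves such a scheme needs in the worst case when utilities are linear. In our model a method knows the endowments and sees the utilities only through exact primal--dual solutions of Fisher markets with budgets of its choice. Computation between solves is free. For $n$ players and relative $\ell_1$ residual $\varepsilon$, every randomized method needs $\Omega(\min\{n,\varepsilon^{-1/2}\})$ solves. Coming within a small constant distance of the equilibrium budgets takes $\Omega(n)$ solves. We nearly match the first bound with a deterministic method that uses $O(\min\{n,\varepsilon^{-1/2}\log^4 n\})$ solves and needs no distributional assumption. In contrast, methods that only combine budgets and incomes linearly need $\Omega(\min\{n,\varepsilon^{-1}\})$ solves. Finally, if the solver may break ties adversarially, the best deterministic bound that is independent of $n$ is $\Theta(\varepsilon^{-1})$.
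\keywords{Arrow--Debreu market \and Fisher market \and Oracle complexity \and Lower bounds \and Acceleration}
\end{abstract}

\section{Introduction}
In the exchange model of Arrow and Debreu~\cite{AD}, players sell their endowments and spend the revenue on the goods they prefer. There are $n$ players and $m$ goods, and player $i$ owns a fraction $e_{ij}$ of good $j$. Throughout, her utility is linear, with coefficients $U=(u_{ij})$. Fisher's model replaces her revenue by a fixed budget $w_i$. Its equilibrium prices $p(w)$ are the multipliers of the supply constraints in the Eisenberg--Gale program~\cite{EG}
\begin{equation}\label{eq:EG}
\max_{x\ge0}\ \sum_{i\in[n]} w_i\log\Big(\sum_{j\in[m]}u_{ij}x_{ij}\Big)\quad\text{s.t.}\quad \sum_{i\in[n]}x_{ij}=1,\ \forall j\in[m].
\end{equation}
The two models are linked by the income map $T(w)=E\,p(w)$, where $E=(e_{ij})$. A budget vector yields an exchange equilibrium when $T(w)=w$.

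Recently, Liu, Huang, Li, Ge and Ye~\cite{PDHCG} developed a GPU solver, PDHCG, that handles \eqref{eq:EG} with millions of buyers. They treat exchange markets by running the iteration $w\leftarrow T(w)$ on top of it. Their Theorem~2 gives linear convergence when utilities and endowments are i.i.d.\ and the endowments have small variance. In general the iteration need not converge~\cite{Ye}. Each step is a full Fisher solve, which raises the following question. \emph{With the best possible outer loop, how many Fisher solves does a linear exchange market require?}

Repeated Fisher computations with updated incomes were already used by Jain, Mahdian and Saberi~\cite{JMS} and by Devanur and Vazirani~\cite{DV}. The bounds for their approximation schemes grow at least linearly in $1/\varepsilon$. As we recall in Section~\ref{sec:oracle}, Halpern's iteration~\cite{Halpern,SS} reaches residual $\varepsilon$ with $O(1/\varepsilon)$ solves. This rate is optimal for general nonexpansive maps~\cite{CC,PR}. We know of no better bound for the present problem, and of no lower bound for methods that may use the whole solution of \eqref{eq:EG}. It turns out that the right exponent is $1/2$.

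\subsubsection{Our Contributions.}
We count exact solves of \eqref{eq:EG} and measure accuracy by $\res(w)=\|T(w)-w\|_1/\|w\|_1$, the $\ell_1$ form of the stopping test in~\cite{PDHCG}.
\begin{itemize}
\item[1.] \emph{A Lower Bound for Every Outer Loop.} Every randomized method needs $\Omega(\min\{n,\varepsilon^{-1/2}\})$ solves to reach residual $\varepsilon$. It needs $\Omega(n)$ solves to come within a small constant distance of the equilibrium (Theorem~\ref{thm:star}). Since $n$ solves reveal all of $U$, the latter bound is tight.
\item[2.] \emph{A Nearly Matching Method.} On every linear market, $O(\varepsilon^{-1/2}\log^4(n/\varepsilon))$ solves suffice (Theorem~\ref{thm:upper}). The bound does not depend on $m$ or on the magnitudes of the data.
\item[3.] \emph{What the Speedup Requires.} Linear combinations of budgets and incomes cannot achieve it (Proposition~\ref{prop:span}). For deterministic methods and adversarial tie-breaking, some dependence on $n$ is also unavoidable (Theorem~\ref{thm:layers}).
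\item[4.] \emph{Extension to Contractive Markets.} If $e_{ij}\ge\mu/n$ for all $i,j$, then $T$ contracts by the factor $1-\mu$. Up to logarithms, the worst-case number of solves for accuracy $\mu$ is then $\mu^{-1/2}$, whereas the contraction alone gives $\mu^{-1}$ (Corollary~\ref{cor:contractive}).
\end{itemize}
These results concern the number of solves, and we make no claim about running time. Between solves, our method handles convex flow problems on the edges seen so far and affine variational inequalities. The lower bounds are worst-case statements, so they do not conflict with the random model of~\cite{PDHCG}.

\subsubsection{Further Related Work.}
When $U$ is given explicitly, linear exchange markets are solvable in polynomial time~\cite{Jain,Ye}, and even in strongly polynomial time~\cite{GV}. Adjusting welfare weights goes back to Negishi~\cite{Negishi} and is tested experimentally in~\cite{Cod}. Bei, Garg and Hoefer~\cite{BGH} study a different oracle, which returns demands at posted prices. Chen, Jiang and So~\cite{CJS} obtain an $\tilde O(\varepsilon^{-1/2})$ price adjustment for the Fisher problem itself.

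We use several known ideas. The comparison in Lemma~\ref{lem:compare} is a standard argument for Fisher markets (cf.~\cite{MV,CT}). Hiding the pieces of a maximum and answering by a resisting oracle are due to Nemirovsky and Yudin~\cite{NY}. Our outer steps resemble Newton's method for monotone systems~\cite{EKL}. The inner iteration is a strongly monotone form of the sliding method of Lan and Ouyang~\cite{LO}. Its gradients come from a cutting-plane loop~\cite{Kelley}, which we analyze in the spirit of relative smoothness~\cite{LFN}. Sliding does not apply to $T$ directly, and the main work is to find a reformulation to which it does.

\subsubsection{Organization.}
Section~\ref{sec:oracle} defines the oracle and treats fixed-point methods. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} develops the accelerated method. Section~\ref{sec:contractive} covers contractive markets, and Section~\ref{sec:conclusion} concludes.

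\section{Fisher Oracle and Fixed-Point Methods}\label{sec:oracle}
We write $a(I)=\sum_{i\in I}a_i$. Inequalities, products, quotients and functions of vectors are entrywise. As in~\cite{PDHCG}, we assume the following.
\begin{assumption}
The matrix $U\ge0$ has no zero row or column, and each column of $E\ge0$ sums to one.
\end{assumption}

\subsection{The Oracle}
For a nonzero $w\ge0$, a \emph{KKT point} is a nonnegative triple $(x,p,y)$, with $x$ an $n\times m$ matrix, such that
\begin{equation}\label{eq:KKT}
p_j\ge u_{ij}y_i\ \text{ with equality if }x_{ij}>0,\qquad
\sum_i x_{ij}=\begin{cases}1,&p_j>0,\\0,&p_j=0,\end{cases}\qquad xp=w.
\end{equation}
Such a point exists by~\cite{EG}. It contains what PDHCG computes, since player $i$ has utility $w_i/y_i$ when $w_i>0$.

\begin{definition}
Given $w$, the \emph{Fisher oracle} returns any KKT point in which $y_i=0$ whenever $w_i=0$. A \emph{method} knows $E$, makes adaptive calls to the oracle, and outputs a nonzero $w\ge0$. It may be randomized and may perform any measurable computation between calls.
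\end{definition}
A call with a single positive budget $w_i$ reveals row $i$ of $U$. Hence $n$ calls determine the market. A call with $w>0$ reveals $u_{ij}=p_j/y_i$ on the support of $x$.

\begin{lemma}\label{lem:compare}
Let $(x,p,y)$ and $(x',p',y')$ be KKT points for $w$ and $w'$. Then $\|(p-p')_+\|_1\le\|(w-w')_+\|_1$. If $p\le p'$ and $w'>0$, then $y\le y'$.
\end{lemma}
\begin{proof}
Let $I=\{i:y_i>y_i'\}$ and $J=\{j:p_j>p_j'\}$. If $j\in J$ and $x_{ij}>0$, then $u_{ij}y_i=p_j>p'_j\ge u_{ij}y_i'$, so $i\in I$. If $i\in I$ and $x'_{ij}>0$, then $p_j\ge u_{ij}y_i>u_{ij}y_i'=p_j'$, so $j\in J$. Therefore $w(I)\ge p(J)$ and $w'(I)\le p'(J)$, which gives the first claim. For the second, each $i$ has some $j$ with $x'_{ij}>0$. For this $j$ we have $u_{ij}>0$ and $u_{ij}y_i\le p_j\le p_j'=u_{ij}y'_i$.\qed
\end{proof}
Thus $p(w)$, and $y(w)$ for $w>0$, are well defined, order preserving and homogeneous of degree one. The map $T$ has these properties too. It also preserves $\|w\|_1$ and is nonexpansive in $\ell_1$.

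\subsection{Span Methods}
A \emph{span method} chooses each query, and its output, in the linear span of $\one$ and the vectors $T(w)$ obtained so far. This covers the iteration of~\cite{PDHCG} from equal budgets, with any damping, momentum or Anderson extrapolation. The next result adapts known arguments for nonexpansive maps~\cite{SS,CC}.

\begin{proposition}\label{prop:span}
Let $k\ge1$. The iteration $w^0=\one$, $w^{s+1}=\one+T(w^s)$ satisfies $\res(w^k)\le2/(k+1)$ on every market. There is a market with $k+2$ players on which every span method with $k$ calls has residual at least $2/(k+2)$.
\end{proposition}
\begin{proof}
By monotonicity $w^{k+1}\ge w^k$, that is, $w^k-T(w^k)\le\one$. This difference sums to zero, so its $\ell_1$ norm is at most $2n$. Moreover $\|w^k\|_1=(k+1)n$.

For the lower bound take $n=k+2$ and $n-1$ goods, with good $j$ owned by player $j+1$. Player $i$ values only good $\min\{i,n-1\}$. Then $T(w)=(0,w_1,\dots,w_{n-2},w_{n-1}+w_n)$. By induction, after $s$ calls every vector in the span has its coordinates $s+1,\dots,n-1$ equal to its mean. So the output satisfies $T(w)_n-w_n=w_{n-1}=\|w\|_1/n$, and $\res(w)\ge2/n$.\qed
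\end{proof}

\section{Lower Bounds}\label{sec:lower}
We now drop the span restriction. In this section a method's output is treated as one further query.

\subsection{Markets with One Shared Good}
There are goods $0,1,\dots,n$. Player $i$ owns good $i$ and a $1/n$ share of good $0$. Her only nonzero utilities are $u_{ii}=1$ and $u_{i0}=1/\theta_i$, where $\theta_i>0$ is a hidden \emph{threshold}. For budgets $w$, let $s>0$ be the unique solution of $\sum_i(sw_i-\theta_i)_+=1$. By \eqref{eq:KKT}, the oracle's answer is given by
\begin{equation}\label{eq:star}
p_0=1/s,\qquad x_{i0}=(sw_i-\theta_i)_+,\qquad p_i=y_i=\min\{w_i,\theta_i/s\}.
\end{equation}
Call player $i$ \emph{active} if $x_{i0}>0$. About an inactive player the answer says only that $\theta_i\ge sw_i$.

We have $T(w)_i-w_i=p_0(1/n-x_{i0})$. With $R=1+\sum_i\theta_i$, the unique fixed point in the simplex is therefore
\[
w_i^\star=(\theta_i+1/n)/R .
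\]
Since $\|w\|_1=\|p\|_1\le p_0R$ and $T(w)-w$ sums to zero, we also get
\begin{equation}\label{eq:starres}
\res(w)\ge 2\,|\{i: i\text{ is inactive at }w\}|\,/\,(nR).
\end{equation}
So all players are active at equilibrium. We show that a typical query activates only a few new ones.

Draw the thresholds independently from the exponential distribution with mean $n$, and fix the method's random bits. A player is \emph{exposed} once she has been active.

\begin{lemma}\label{lem:expose}
Conditionally on the set of exposed players and their thresholds, the other thresholds are independent and have densities at most $1/n$. The next query exposes at most three new players in expectation.
\end{lemma}
\begin{proof}
By \eqref{eq:star} and induction on the calls, the exposed set and its thresholds determine all queries and answers so far. The same history occurs exactly when every other threshold satisfies $\theta_j\ge\ell_j$, where $\ell_j$ is the largest value of $sw_j$ so far. Hence the variables $\theta_j-\ell_j$ are conditionally independent and exponential with mean $n$.

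Let $w$ be the next query. Order the players by decreasing $w_i$, breaking ties by index. Fix an unexposed player $j$ with $w_j>0$ who is not first. Let $s_j$ be the minimum of $\theta_i/w_i$ over the players $i$ that precede $j$. It does not depend on $\theta_j$.

Suppose that $j$ and some preceding player are both active. Then $s>s_j$, and the player $i$ attaining $s_j$ has $x_{i0}=w_i(s-s_j)\le1$. As $w_j\le w_i$, we obtain $0<w_j(s-s_j)\le1$. Also $0<sw_j-\theta_j\le1$. Together these give $|\theta_j-s_jw_j|\le1$, an event of conditional probability at most $2/n$. Every active player except the first has an active predecessor. The expected number of new exposures is thus at most $1+n\cdot2/n$.\qed
\end{proof}

\begin{theorem}\label{thm:star}
Consider a randomized method that makes at most $k$ calls, where $k+1\le n/48$. There is a market of the above form on which, with probability at least $1/2$, its output $w$ satisfies
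\[
\res(w)\ge\frac1{5n^2}\qquad\text{and}\qquad\Big\|\frac{w}{\|w\|_1}-w^\star\Big\|_1\ge\frac1{1600}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:expose}, at most $n/16$ players are exposed in expectation after $k+1$ queries. By Markov's inequality, at most $n/2$ are exposed with probability at least $7/8$. Also $R\le5n^2$ with probability at least $3/4$. When both events hold, \eqref{eq:starres} gives the first inequality.

Next, normalize $w$ and condition on a history with at most $n/2$ exposed players. Form $\lfloor n/4\rfloor\ge n/5$ disjoint pairs $(i,j)$ of unexposed players, ordered so that $w_i=\kappa w_j$ for some $\kappa\in[0,1]$. For each pair,
\[
|w_i-w_i^\star|+|w_j-w_j^\star|\ge|w_i^\star-\kappa w_j^\star|=\frac{|\theta_i-\kappa\theta_j+(1-\kappa)/n|}{R}.
\]
By the density bound, the numerator is below $n/32$ with probability at most $1/16$. So with probability at least $7/8$, it is at least $n/32$ for at least half of the pairs. If also $R\le5n^2$, the distance is at least $(n/10)(n/32)/(5n^2)=1/1600$.

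The failure probabilities add up to $1/2$. Averaging over $\theta$ yields one fixed market.\qed
\end{proof}

\subsection{Markets of Exponential Size}
When $n$ is very large, the rate in Proposition~\ref{prop:span} is optimal up to a constant among all deterministic methods.

\begin{theorem}\label{thm:layers}
For every deterministic method with $k\ge1$ calls, there are a market with $2^{O(k\log(k+1))}$ players and utilities in $\{0,1\}$, and a valid sequence of oracle answers, for which the output has residual at least $1/(2k+4)$.
\end{theorem}
\begin{proof}
Let $K=k+1$, $b=320K(K+1)$ and $N=128(K+1)b^K$. The players are $0,1,\dots,N$. Player $i\ge1$ owns good $i$, and player $0$ owns $N$ further goods. Initially every player is \emph{free}, meaning that she values every good at $1$. Put $V_0=\{0\}$. We handle the query $w^t$, for $t=1,\dots,K$, in three steps. Every answer will have at most $3N$ nonzero entries $x_{ij}$.

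\emph{Step 1.} Let $F=[N]\setminus(V_1\cup\dots\cup V_{t-1})$. Choose a set $V_t\subseteq F$ of $b^t$ players, each of whom has $w_i^t\le8w^t(F)/N$ and has received at most $24K$ goods in earlier answers. Each condition excludes at most $N/8$ players, so this is possible.

\emph{Step 2.} Let $D_t$ be the set of goods that players of $V_{t-1}$ have received so far. From now on these players value only the goods in $V_t\cup D_t$, and the free players are those in $F$. We have lowered $u_{ij}$ only where $x_{ij}$ was always zero, so all earlier answers remain valid. Step~3 will ensure that $|D_t|\le40Kb^{t-1}$. Hence the set $\mathcal C=\bigcup_{s\le t}(V_s\cup D_s)$ has at most $4b^K\le N/8$ goods.

\emph{Step 3.} Take a KKT point of the current market. If $w^t(F)>0$, free players buy only at the lowest price $\pi>0$, and they buy all goods outside $\mathcal C$. Thus $w^t(F)\le2N\pi$, and $w_i^t\le16\pi$ for $i\in V_t$. Free players have equal utilities, so we can redistribute their purchases until each $i\in V_t$ receives at most $16$ goods, all outside $\mathcal C$. If $w^t(F)=0$, these players receive nothing. Now cancel cycles in the money flow $(x_{ij}p_j)$. This shrinks its support to a forest, which has at most $3N$ edges. We return the result. In particular $|D_{t+1}|\le(24K+16)b^t\le40Kb^t$.

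It remains to bound the residual of $w=w^K$ in the final market. Set $\phi_i=t+1$ on $V_t$ and $\phi_i=0$ elsewhere. Writing $o(j)$ for the owner of good $j$,
\[
\phi^{T}(T(w)-w)=\sum_{i,j}x_{ij}p_j(\phi_{o(j)}-\phi_i).
\]
For $i\in V_{t-1}$, the last factor is $1$ on the goods of $V_t$ and at least $-K$ on those of $D_t$. Any good she buys costs no more than each good of $V_t$. So $V_{t-1}$ spends at most $|D_t|\,p(V_t)/b^t\le40Kp(V_t)/b$ on $D_t$. Summing over $t$, the players outside $F$ contribute at least
\[
\|w\|_1-w(F)-(K+1)\frac{40K}{b}\|w\|_1=\frac78\|w\|_1-w(F).
\]
If $w(F)>0$, the free players buy at least $7N/8$ goods of player $0$. They contribute at least
\[
\frac78N\pi-(K+1)w(V_K)\ge\frac7{16}w(F)-\frac1{16}w(F)=\frac38w(F),
\]
and this bound is trivial if $w(F)=0$. The total is at least $\|w\|_1/4$. Since $0\le\phi\le K+1$, it is also at most $(K+1)\|T(w)-w\|_1/2$.\qed
\end{proof}
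In particular, a deterministic bound of the form $O(\varepsilon^{-1/2}\log^a n)$ requires $a\ge1/2$.

\section{An Accelerated Method}\label{sec:upper}
We now show that Theorem~\ref{thm:star} is nearly tight. The method follows a path of regularized equilibria by Newton-type steps. Each step splits the problem into a known linear part and the gradient of a smooth convex function, and only the gradient costs oracle calls.

\subsection{Convergence Analysis}
For $\mu\in(0,1/2]$ put $\gamma=1-\mu$ and $T_\mu(w)=\one+\gamma T(w)$. This map is order preserving and a $\gamma$-contraction in $\ell_1$. Its fixed point $w_\mu$ satisfies $w_\mu\ge\one$ and $\|w_\mu\|_1=n/\mu$.

Call $w>0$ a \emph{$\mu$-subsolution} if $w\le T_\mu(w)$. Its iterates under $T_\mu$ then increase to $w_\mu$. Hence $w\le T_\mu(w)\le w_\mu$, and its \emph{deficit} satisfies
\begin{equation}\label{eq:deficit}
r_\mu(w):=n-\mu\|w\|_1=\|T_\mu(w)-w\|_1=\mu\|w_\mu-w\|_1 .
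\end{equation}
The maximum of two $\mu$-subsolutions is again one. A $\mu$-subsolution remains a subsolution when $\mu$ decreases.

The following proposition is proved in Sections~\ref{sub:linear}--\ref{sub:slide}.
\begin{proposition}\label{prop:newton}
Let $w^0$ be a $\mu$-subsolution with $w_\mu\le\ee^{1/6}w^0$ and deficit $r>0$. With $O(\mu^{-1/2}\log^2(n^2/(\mu r)))$ calls one can compute a $\mu$-subsolution $w^1\ge w^0$ with deficit at most $r/2$.
\end{proposition}

Fix $\varepsilon\in(0,1/2]$, and let $\Lambda=\log(20n/\varepsilon)$ and $\rho=1/(80\Lambda)$.
\begin{lemma}\label{lem:path}
If $\varepsilon\le\mu'\le\mu\le\min\{1/2,(1+\rho)\mu'\}$, then $w_{\mu'}\le\frac98w_\mu$.
\end{lemma}
\begin{proof}
Let $\lambda=(1-\mu')/(1-\mu)$, so that $1\le\lambda\le1+2\rho\mu'$. For $c\ge1$, homogeneity gives $T_{\mu'}(cw_\mu)\le c\lambda w_\mu$. With $k=\lceil\Lambda/\mu'\rceil\le2\Lambda/\mu'$ we get $T_{\mu'}^k(w_\mu)\le\lambda^kw_\mu\le\ee^{1/20}w_\mu$. As $w_\mu\le w_{\mu'}$, contraction gives $\|T^k_{\mu'}(w_\mu)-w_{\mu'}\|_1\le\ee^{-\Lambda}n/\varepsilon=1/20$. Finally $w_\mu\ge\one$ and $\ee^{1/20}+1/20<9/8$.\qed
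\end{proof}

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{endowments $E$ and tolerance $\varepsilon\in(0,1/2]$.}
Set $\mu=1/2$ and $w=\one$, and repeat $w\leftarrow T_\mu(w)$ until $r_\mu(w)\le\mu/30$\;
\While{$\mu>\varepsilon$}{
$\mu\leftarrow\max\{\varepsilon,\mu/(1+\rho)\}$\;
Update $w$ by Proposition~\ref{prop:newton} until $r_\mu(w)\le\mu/30$\;}
\KwOut{$w$}
\caption{Accelerated Budget Adjustment}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:upper}
On every market, Algorithm~\ref{alg:main} makes $O(\varepsilon^{-1/2}\log^4(n/\varepsilon))$ calls. It returns $w>0$ with $(1-\varepsilon)T(w)\le w$, and hence $\res(w)\le2\varepsilon$.
\end{theorem}
\begin{proof}
The first line takes $O(\Lambda)$ calls. Throughout, $w\ge\one$ is a subsolution that only increases. At the end of each stage, \eqref{eq:deficit} gives $w_\mu\le\frac{31}{30}w$. Since $\frac98\cdot\frac{31}{30}<\ee^{1/6}$, Lemma~\ref{lem:path} shows that Proposition~\ref{prop:newton} applies during the next stage.

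The deficit is at most $n$, so a stage has $O(\Lambda)$ updates. Each costs $O(\mu^{-1/2}\Lambda^2)$ calls. The sum of $\mu^{-1/2}$ over all stages is $O(\varepsilon^{-1/2}/\rho)$, which gives the count.

At termination $\one+(1-\varepsilon)T(w)-w\le r_\varepsilon(w)\one\le\one$. Thus $(T(w)-w)_+\le\varepsilon T(w)$, and both claims follow.\qed
\end{proof}
At the Fisher equilibrium for this $w$, all markets clear and every player buys only best-value goods. Each spends at least a $1-\varepsilon$ fraction of her income.

\begin{corollary}\label{cor:main}
Let $n$ and $1/\varepsilon$ exceed an absolute constant. Consider methods that reach residual at most $\varepsilon$, with probability at least $2/3$, on every market with at most $n$ players. The least possible worst-case number of calls is
\[
\Omega(\min\{n,\varepsilon^{-1/2}\})\qquad\text{and}\qquad O(\min\{n,\varepsilon^{-1/2}\log^4n\}).
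\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:star} with $\min\{n,\lfloor(6\varepsilon)^{-1/2}\rfloor\}$ players. For the upper bound, either learn $U$ with $n$ calls or use Theorem~\ref{thm:upper}. The second option is needed only if $\varepsilon\ge n^{-2}$.\qed
\end{proof}

\subsection{The Linearized Market}\label{sub:linear}
Fix $w^0$ and $r$ as in Proposition~\ref{prop:newton}. One call gives $(x^0,p^0,y^0)$ and $v=T_\mu(w^0)$. We have $w^0\le v\le\ee^{1/6}w^0$, and $W:=\|v\|_1$ lies in $[1,n/\mu]$. For the rest of this section, $\langle a,a'\rangle=\sum_iv_ia_ia_i'$. The norm $\|\cdot\|$ and all gradients refer to this inner product.

Let $\mathcal G$ be the set of edges $(i,j)$ with $u_{ij}>0$, and put $\sigma_{ij}=\log(p_j^0/(u_{ij}y_i^0))\ge0$. This number vanishes on $\supp x^0$. For $\supp x^0\subseteq S\subseteq\mathcal G$ and $d\in\mathbb R^n$, define
\[
\delta_j^S(d)=\max_{i:(i,j)\in S}(d_i-\sigma_{ij}),\qquad f_S(d)=\sum_jp_j^0\delta_j^S(d)-\langle\one,d\rangle .
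\]
Here $d$ is the change in $\log y$, and $\delta^S(d)$ is the resulting change in $\log p$ when only the edges of $S$ are present. Note that
\begin{equation}\label{eq:delta}
d_l\le\delta_j^S(d)\le\max_id_i\qquad\text{whenever }x^0_{lj}>0 .
\end{equation}
Call $x\ge0$ \emph{$S$-tight at $d$} if each column $j$ sums to one and is supported on the maximizers in $\delta_j^S(d)$. With such an $x$ we associate
\begin{equation}\label{eq:assoc}
g=(xp^0)/v-\one,\qquad p=p^0\exp(\delta^S(d)),\qquad w=xp .
\end{equation}
The vectors $g$ obtained in this way are exactly the subgradients of the convex function $f_S$ at $d$.

\begin{lemma}\label{lem:extreme}
If $x$ is $S$-tight at $d$, then some $i$ with $d_i=\min d$ has $g_i\le0$, and some $i$ with $d_i=\max d$ has $g_i\ge-1/6$.
\end{lemma}
\begin{proof}
Let $I$ be the set where $d$ is smallest. If $i\in I$ and $x_{ij}>0$, then $\delta^S_j(d)\le\min d$. By \eqref{eq:delta}, all buyers of $j$ under $x^0$ lie in $I$. Hence $(xp^0)(I)\le w^0(I)\le v(I)$.

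Now let $I$ be the set where $d$ is largest. If $l\in I$ and $x^0_{lj}>0$, then $\delta^S_j(d)=\max d$. So all buyers of $j$ under $x$ lie in $I$. Hence $(xp^0)(I)\ge w^0(I)\ge\frac56v(I)$.\qed
\end{proof}

We model the change in incomes by freezing the allocation at $x^0$. This leads to the known matrix
\[
Q_{il}=\frac{\gamma}{v_i}\sum_je_{ij}\,p_j^0\,x^0_{lj}\ge0 .
\]
Row $i$ of $Q$ sums to $1-1/v_i$, and $\sum_iv_iQ_{il}=\gamma w_l^0\le\gamma v_l$. By the Cauchy--Schwarz inequality, $\|Qd\|^2\le\gamma\|d\|^2$. The \emph{linearized market} is the equation $g+d=Qd$. The next lemma shows that it errs in only one direction, and that solving it reduces the deficit.

\begin{lemma}\label{lem:linear}
Let $x$ be $S$-tight at $d$, and put $\xi=g+d-Qd$. Then
\[
\one+\gamma Ep-w\ge-\exp(d)\,v\,\xi\qquad\text{and}\qquad n-\mu\|w\|_1\le(v-w^0)^Td-\langle\one,\xi\rangle .
\]
\end{lemma}
\begin{proof}
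Write $\delta=\delta^S(d)$. By \eqref{eq:delta}, $\delta_j\ge\sum_lx^0_{lj}d_l$. Using $\ee^a\ge1+a$, we obtain
\begin{align*}
\ee^{-d_i}\big(1+\gamma(Ep)_i\big)&\ge1-d_i+\gamma\sum_je_{ij}p_j^0(1+\delta_j-d_i)\ge v_i\big(1-d_i+(Qd)_i\big),\\
\ee^{-d_i}w_i&=\sum_jx_{ij}p_j^0\ee^{-\sigma_{ij}}\le v_i(1+g_i).
\end{align*}
Subtracting gives the first claim. In the same way, $\|w\|_1=\|p\|_1\ge\|w^0\|_1+(w^0)^Td$, so $n-\mu\|w\|_1\le r-\mu(w^0)^Td$. Finally, $\langle\one,g\rangle=\|w^0\|_1-W=-r$ and $\langle\one,Qd\rangle=\gamma(w^0)^Td$. Hence $\langle\one,\xi\rangle=-r+(v-w^0)^Td+\mu(w^0)^Td$, which gives the second claim.\qed
\end{proof}

The function $f_{\mathcal G}$ is not smooth, so we pass to the Moreau envelopes
\[
M_S(z)=\min_d\big\{f_S(d)+\|d-z\|^2\big\},\qquad M=M_{\mathcal G}.
\]
The function $M$ is convex, and its gradient is $2$-Lipschitz. If $d$ is the minimizer, then $\nabla M(z)=2(z-d)$ is a subgradient of $f_{\mathcal G}$ at $d$. Let $C=2(\bm I+Q)^{-1}(\bm I-Q)$. Whenever $d=z-g/2$, we have
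\begin{equation}\label{eq:cayley}
\xi=(\bm I-Q)z+\tfrac12(\bm I+Q)g=\tfrac12(\bm I+Q)(g+Cz).
\end{equation}
So the linearized market becomes $\nabla M(z)+Cz=0$. Writing $z=(\bm I+Q)a$, we find
\begin{equation}\label{eq:strong}
\langle Cz,z\rangle=2(\|a\|^2-\|Qa\|^2)\ge2\mu\|a\|^2\ge\tfrac\mu2\|z\|^2 .
\end{equation}
Thus $\nabla M+C$ is continuous and strongly monotone, and it has a unique zero $z^\star$.

\begin{lemma}\label{lem:box}
The point $z^\star$ lies in the box $\mathcal Z=[0,1/6]^n$.
\end{lemma}
\begin{proof}
Let $g=\nabla M(z^\star)$ and $d=z^\star-g/2$. Choose $x$ that is $\mathcal G$-tight at $d$ with subgradient $g$. By \eqref{eq:cayley}, $g=Qd-d$. If $\min d<0$, every minimizing index has $g_i\ge-(\min d)/v_i>0$, contrary to Lemma~\ref{lem:extreme}. So $d\ge0$.

The triple $(x,p,y^0\exp(d))$ satisfies \eqref{eq:KKT} for $w=xp$. Lemma~\ref{lem:linear} gives $w-w_\mu\le\gamma E(p-p(w_\mu))$. By Lemma~\ref{lem:compare},
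\[
\|(p-p(w_\mu))_+\|_1\le\|(w-w_\mu)_+\|_1\le\gamma\|(p-p(w_\mu))_+\|_1 .
\]
Hence $p\le p(w_\mu)$, and then $y^0\exp(d)\le y(w_\mu)\le\ee^{1/6}y^0$. So $d\in\mathcal Z$, and $z^\star=(d+Qd)/2\in\mathcal Z$.\qed
\end{proof}

\subsection{Gradients from Fisher Solves}
The oracle does not return $\nabla M$. However, on a bounded region the Fisher problem and the problem defining $M$ have comparable optimality gaps.

\begin{lemma}\label{lem:prox}
Let $z\in\mathcal Z$ and $\eta\in(0,1]$. With $O(\log(2W/\eta))$ calls one can compute a set $S$, a point $d\in[0,1/4]^n$ and an $S$-tight $x$ whose vectors \eqref{eq:assoc} satisfy
\[
g=2(z-d),\qquad w>0,\qquad\|g-\nabla M(z)\|\le2\eta,\qquad\|p(w)-p\|_1\le7\eta\sqrt W .
\]
\end{lemma}
\begin{proof}
Start with $S=\supp x^0$ and repeat the following round. Compute the minimizer $d$ in $M_S(z)$ and an $S$-tight $x$ with $g=2(z-d)$. This uses only known utilities. Query $w=xp$ and receive $(x',p',y')$. Put $d'=\log(y'/y^0)$ and $S'=S\cup\supp x'$. Stop if the quantity $A_{S'}(d')$ defined below is at most $\eta^2$. Otherwise continue with $S'$.

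\emph{Ranges.} By Lemma~\ref{lem:extreme} and $d=z-g/2$, we have $d\in[0,1/4]^n$. Hence $g\in[-1/2,1/3]^n$, and $\delta:=\delta^S(d)$ lies in $[0,1/4]^m$. It follows that $v/2\le w\le\frac43\ee^{1/4}v\le2v$. So $w/w^0$ has entries in $[1/\ee,\ee]$, and Lemma~\ref{lem:compare} gives $d'\in[-1,1]^n$.

\emph{Comparing the gaps.} For $S\subseteq P\subseteq\mathcal G$ and $a\in\mathbb R^n$, let $h=a-d$ and $s_{ij}=\delta_j^{P}(a)-\delta_j-h_i$. On the support of $x$ we have $s_{ij}\ge0$. Direct expansion, using $g=2(z-d)$ in the first line, gives
\begin{align*}
A_P(a)&:=f_P(a)+\|a-z\|^2-M_S(z)=\sum_{i,j}x_{ij}p_j^0s_{ij}+\|h\|^2,\\
B_P(a)&:=\sum_jp_j^0\ee^{\delta_j^P(a)}-\|p\|_1-w^Th\\
&\phantom{:}=\sum_{i,j}x_{ij}p_j^0\big(\ee^{\delta_j+h_i+s_{ij}}-\ee^{\delta_j+h_i}\big)+\sum_iw_i(\ee^{h_i}-1-h_i).
\end{align*}
If $a\in[-1,1]^n$, all exponents in the nonzero terms of the last line lie in $[-5/4,1]$. Since $v/2\le w\le2v$ and $\ee^{-5/4}/4>1/14$, termwise comparison yields
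\begin{equation}\label{eq:AB}
A_P(a)/14\le B_P(a)\le3A_P(a).
\end{equation}

\emph{Progress.} By \eqref{eq:KKT}, $x'$ is $\mathcal G$-tight at $d'$. This has two consequences. First, $A_{S'}(d')=A_{\mathcal G}(d')$. Second, $d'$ minimizes the convex function $B_{S'}$, because $(x'p'-w)/v=0$ is a subgradient there. Let $d''\in[0,1/4]^n$ be the minimizer in $M_{S'}(z)$. By \eqref{eq:AB},
\begin{align*}
M(z)-M_S(z)&\le A_{S'}(d')\le14B_{S'}(d')\le14B_{S'}(d'')\\
&\le42A_{S'}(d'')=42\big(M_{S'}(z)-M_S(z)\big).
\end{align*}
So each round multiplies the gap $M(z)-M_S(z)$ by at most $41/42$. As $M_{S'}\le M$, the loop stops once this gap is at most $\eta^2/42$. Initially the gap is at most $W$, since $M(z)\le\|z\|^2\le W/36$ and $M_S(z)\ge-\langle\one,d\rangle\ge-W/4$. This bounds the number of calls.

\emph{Accuracy.} In the last round, the minimizer $\hat d$ in $M(z)$ satisfies $\|\hat d-d\|^2\le A_{\mathcal G}(\hat d)\le A_{\mathcal G}(d')\le\eta^2$. This gives the gradient bound. Taking $a=d'$ and $P=S'$, and using $xp^0\le\frac43v$, we also get
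\[
\|p'-p\|_1\le\ee\sum_{i,j}x_{ij}p_j^0(s_{ij}+|h_i|)\le\ee\big(\eta^2+\tfrac43\eta\sqrt W\big)\le7\eta\sqrt W .
\]
This completes the proof.\qed
\end{proof}

\subsection{Solving the Linearized Market}\label{sub:slide}
Let $\alpha=\sqrt\mu/2$ and $z^0=\bar z^0=0$. At step $k$, put $\hat z^k=(1-\alpha)\bar z^k+\alpha z^k$, and obtain $g^k$ from Lemma~\ref{lem:prox} at $\hat z^k$. Let $z^{k+1}\in\mathcal Z$ solve the strongly monotone affine variational inequality
\begin{equation}\label{eq:VI}
\big\langle g^k+Cz^{k+1}+2\alpha(z^{k+1}-z^k),\,z-z^{k+1}\big\rangle\ge0,\qquad\forall z\in\mathcal Z .
\end{equation}
This requires no oracle call. Then set $\bar z^{k+1}=(1-\alpha)\bar z^k+\alpha z^{k+1}$. All these points lie in $\mathcal Z$.

\begin{lemma}\label{lem:slide}
For all $k\ge0$, we have $\|z^k-z^\star\|^2\le\frac4\mu\big((1-\alpha)^kW+\eta\sqrt W\big)$.
\end{lemma}
\begin{proof}
Let $H(z)=M(z)-M(z^\star)-\langle\nabla M(z^\star),z-z^\star\rangle\ge0$, so that $\nabla H=\nabla M+Cz^\star$. Write $D_k=\|z^k-z^\star\|^2$ and $\Delta=z^{k+1}-z^k$. Since $\bar z^{k+1}-\hat z^k=\alpha\Delta$, smoothness and convexity give
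\[
H(\bar z^{k+1})\le(1-\alpha)H(\bar z^k)+\alpha\langle\nabla H(\hat z^k),z^{k+1}-z^\star\rangle+\alpha^2\|\Delta\|^2 .
\]
By Lemma~\ref{lem:box} we may take $z=z^\star$ in \eqref{eq:VI}. Together with \eqref{eq:strong} and $\mu/2=2\alpha^2$, this gives
\[
\langle g^k+Cz^\star,z^{k+1}-z^\star\rangle\le\alpha(D_k-D_{k+1}-\|\Delta\|^2)-2\alpha^2D_{k+1}.
\]
Replacing $g^k$ by $\nabla M(\hat z^k)$ costs at most $\eta\sqrt W$, since $\mathcal Z$ has diameter $\sqrt W/6$. Let $\Psi_k=H(\bar z^k)+\alpha^2(1+2\alpha)D_k$. As $(1-\alpha)(1+2\alpha)\ge1$, we obtain
\[
\Psi_{k+1}\le(1-\alpha)\Psi_k+\alpha\eta\sqrt W .
\]
The claim follows from $\Psi_0\le2\|z^\star\|^2\le W$ and $\Psi_k\ge\mu D_k/4$.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:newton}]
Put $\tau=r/(16n)\le1/16$ and $\eta=\mu\tau^2/(2^{10}W^{3/2})$. Run the iteration until $(1-\alpha)^kW\le\eta\sqrt W$. Then apply Lemma~\ref{lem:prox} once more, at $z^k$, to obtain $d$, $g$, $p$ and $w$. Since $\log(2W/\eta)=O(\log(n^2/(\mu r)))$, the number of calls is as claimed.

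Lemma~\ref{lem:slide} gives $\|z^k-z^\star\|^2\le\tau^2/(128W)$. The expression \eqref{eq:cayley} vanishes at $(z^\star,\nabla M(z^\star))$. Therefore
\[
\|\xi\|\le2\|z^k-z^\star\|+\|g-\nabla M(z^\star)\|\le4\|z^k-z^\star\|+2\eta\le\tau/\sqrt W .
\]
Thus $\sum_iv_i|\xi_i|\le\tau$, and also $\|p(w)-p\|_1\le\tau$. Recall that $d\in[0,1/4]^n$, $v\ge w^0$ and $\|v-w^0\|_1=r$. Lemma~\ref{lem:linear} now gives
\[
T_\mu(w)-w\ge-(\ee^{1/4}+1)\tau\one\ge-3\tau\one\qquad\text{and}\qquad n-\mu\|w\|_1\le r/4+\tau .
\]
Let $w^+=w/(1+3\tau)$. By homogeneity, $T_\mu(w^+)=\one+(T_\mu(w)-\one)/(1+3\tau)\ge w^+$. So $w^+$ is a subsolution, and in particular $\mu\|w^+\|_1\le n$. Its deficit is
\[
n-\mu\|w\|_1+3\tau\mu\|w^+\|_1\le r/4+4n\tau=r/2 .
\]
The vector $w^1=\max\{w^0,w^+\}$ has all the required properties.\qed
\end{proof}

\section{Extension to Contractive Markets}\label{sec:contractive}
The analysis in~\cite{PDHCG} rests on $T$ being a contraction. A deterministic condition that ensures this in $\ell_1$ is $e_{ij}\ge\mu/n$ for all $i,j$, where $\mu\in(0,1/2]$. Indeed, we can then write
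\[
E=(1-\mu)E'+\frac\mu n\one\one^T
\]
for an endowment matrix $E'$ with income map $T'$. On the simplex, $T=(1-\mu)T'+\frac\mu n\one$. This is a $(1-\mu)$-contraction with a unique fixed point $w^\star$. Plain iteration is therefore guaranteed to reach distance $\zeta$ after $O(\mu^{-1}\log(2/\zeta))$ calls.

\begin{corollary}\label{cor:contractive}
Let $\zeta\in(0,1]$. On markets with $e_{ij}\ge\mu/n$, a point of the simplex within $\ell_1$ distance $\zeta$ of $w^\star$ can be found with $O(\mu^{-1/2}\log^4(n/(\mu\zeta)))$ calls. For small $\mu$ and $\zeta=\mu$, every randomized method with success probability $2/3$ needs $\Omega(\mu^{-1/2})$ calls, already on markets with $O(\mu^{-1/2})$ players.
\end{corollary}
\begin{proof}
The oracle does not depend on the endowments, so we can run Algorithm~\ref{alg:main} for $E'$ with $\varepsilon=\mu$. Then $w^\star=(\mu/n)w_\mu$. Continue with Proposition~\ref{prop:newton} until the deficit is at most $\zeta/2$. By \eqref{eq:deficit}, the normalized iterate is within $\zeta$ of $w^\star$.

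For the lower bound, let $n=\lfloor(25\mu)^{-1/2}\rfloor$ and take $E'$ and $U$ from Theorem~\ref{thm:star}. We have $\|T'(w^\star)-w^\star\|_1=\mu\|T'(w^\star)-\one/n\|_1\le2\mu$. Since $T'$ is nonexpansive, any point of the simplex within $\mu$ of $w^\star$ has residual at most $4\mu<1/(5n^2)$ for $E'$. Theorem~\ref{thm:star} now applies.\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For linear exchange markets, the best outer loop around an exact Fisher solver needs $\min\{n,\varepsilon^{-1/2}\}$ solves in the worst case, up to a factor $O(\log^4n)$. Linear extrapolation of budgets and incomes stops at the rate $1/\varepsilon$. The faster method also uses the allocation and the multipliers that a primal--dual solver already returns.

Several questions remain. For deterministic methods, the best power of $\log n$ lies between $1/2$ and $4$. We have not analyzed inexact solves, or oracles that also let the method choose the supplies. It also remains to be seen whether the work between solves can be made cheap enough for the markets treated in~\cite{PDHCG}.

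\end{document}
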